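# Stratification in P2P Networks: A Fluid Limit for $b$-Matching, Uniform in the Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peers that share a global ranking and accept each other according to an Erdős–Rényi graph $G(n,p)$ have a unique stable $b$-matching. We describe the distribution of mates when the quotas are constant or, more generally, i.i.d. and bounded. We work in the exact model, without the independence assumption used so far for multiple mates. The probability that peers $i$ and $j$ are mates, at prescribed positions in their lists of mates, equals its fluid approximation up to $Cp^2e^{-\kappa p|i-j|}$. The constants depend only on the law of the quotas, and the order $p^2$ is attained. Away from the best peers, the fluid limit converges exponentially fast to a translation-invariant profile given by a quadrature. We also bound the convergence time of best mate initiatives driven by Poisson clocks, uniformly in the quotas.

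**Keywords:** P2P, stable matching, stratification, fluid limit, random graphs, BitTorrent

## 1 Introduction

**Motivation.** Gai, Mathieu, Reynier and de Montgolfier [1] model the Tit-for-Tat policy of BitTorrent as a stable $b$-matching with a global ranking. They prove that selfish initiatives lead to the unique stable configuration. They then study its *stratification*: peers collaborate with peers of similar rank. Their main result on random graphs [1, §5.2] concerns one mate per peer, under an independence assumption. It gives the limit of the mate distribution at fixed $p$, and leaves the fluid limit at fixed mean degree $d=np$ as a conjecture.

The closest later work is by Mathieu, Postelnicu and Reynier [2]. For $b=1$ they prove the conjecture, with error $O(d^2e^{8d}/n)$ on the rescaled density. They also show that the exact model has the same limit, by a recursion which, as they point out, does not extend to $b>1$. For $b>1$ they keep the independence assumption, state a limiting system of equations without proof, and leave its exponential decay open. Thus the case $b=3$, relevant to BitTorrent, rested on an unproved assumption. Even for $b=1$, their error bound is uninformative once $d$ exceeds $\frac18\log n$.

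In the bipartite case with $b=1$, Angel, Holroyd, Hutchcroft and Levy [3] identify the stable matching with a Mallows permutation, whose limit density is due to Starr [4]. For schools with several seats, Arnosti [5] proposes a continuum model built on a Poisson vacancy function. The same function appears below.

On the dynamical side, Lebedev *et al.* [6] bound the mean convergence time by $\frac14\sum_i b(i)$ initiatives per peer, on any graph. Mathieu [7] studies its dependence on the parameters, in part under a conjecture.

**Contribution.** The first three results assume i.i.d. bounded quotas, which includes every constant quota.

First, we prove a local fluid limit for the exact model (Theorem 2, our main result). In the scaling of [2], its error is $O(d^2/n)$ for every $d\le n$, with an additional exponential decay in the rank offset.

Second, we compute the shape of a stratum and its exact tail (Theorem 3). This proves the exponential decay left open in [2].

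Third, we show that this shape is visible in a single instance of the graph (Theorem 4).

Lastly, for arbitrary quotas, we bound the mean convergence time of best mate initiatives by $8d+2\log n+1$, and we find its exact asymptotics when $1\le d=o(\log n)$ (Theorem 1). This is a complement to the main result. We claim no priority for the order $d+\log n$ at a fixed quota.

**Roadmap.** Section 2 defines the model and Section 3 treats the dynamics. Section 4 states and proves the results on stratification. Section 5 applies them to BitTorrent, and Section 6 concludes.

## 2 Model

Peers are labeled $1,\dots,n$, and smaller labels are preferred. The *acceptance graph* is $G=G(n,p)$, and $d=np$. Peer $i$ has a *quota* of $b(i)\ge1$ slots. A *configuration* is a subgraph of $G$ in which each $i$ has at most $b(i)$ neighbors, called its *mates*. An absent edge of $G$ is *blocking* if each endpoint has a free slot or prefers the other endpoint to its worst mate. A configuration without blocking edges is *stable*.

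Let $N(i,j)$ be the number of mates of $i$ with label less than $j$, and let $I(i,j)=\mathbf 1\{N(i,j)<b(i)\}$. A configuration $M$ is stable exactly when
$$\{i,j\}\in M\iff \{i,j\}\in G\ \text{ and }\ I(i,j)=I(j,i)=1.\tag{1}$$
Write $\{i,k\}\prec\{i,j\}$ if $k<j$. The sum of the labels decreases along $\prec$, so (1) defines a unique stable configuration $M$ by induction. From now on $N$ and $I$ refer to $M$. By (1),
$$N(i,j)=\min\big(b(i),\ \#\{k<j:\{i,k\}\in G,\ I(k,i)=1\}\big).\tag{2}$$

On a finite set of pairs closed under $\prec$-predecessors, $M$ is computed by a *greedy scan*: take the edges by increasing sum of labels, and keep an edge when both ends have a free slot. In particular, the restriction of $M$ to the first $t$ peers is the stable configuration of those peers.

## 3 Convergence time to the stable configuration

Each peer has an independent Poisson clock of rate one, so that a unit of time is the base unit of [1]. When its clock rings, a peer forms its best blocking edge, if it has one. An endpoint that exceeds its quota drops its worst mate. Let $T$ be the time needed to reach $M$, maximized over all initial configurations.

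**Theorem 1.** *For arbitrary quotas, $0<s<2$ and $\lambda=2/(2-s)$,*
$$\mathbb P(T>t)\le\tfrac12\lambda\, nd\,e^{4\lambda d-st}.$$
*Hence $\mathbb ET\le 8d+2\log n+1$. If $1\le d=o(\log n)$, then $T/\log n\to\frac12$ in probability.*

The proof counts monotone dependency chains, as is usual for greedy algorithms (see Nguyen and Onak [8]).

**Proof.** For $e\in G$, define inductively $\tau^-(e)=\max\{\tau(e'):e'\in G,\ e'\prec e\}$, with $\max\emptyset=0$, and let $\tau(e)$ be the first ring of an endpoint of $e$ strictly after $\tau^-(e)$. We claim that from time $\tau(e)$ on, $e$ is present if and only if $e\in M$.

By induction, the predecessors of $e$ agree with $M$ from time $\tau^-(e)$ on. If $e\notin M$, they fill one endpoint, so $e$ is absent. If $e\in M$, then $e$ is blocking whenever it is absent. No predecessor is formed any more, so $e$ is present at time $\tau(e)$. Dropping it would require forming a predecessor. This proves the claim, and $T\le\max_e\tau(e)$.

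Each $\tau(e)$ is the time needed to see successive rings along some chain $e_m\prec\dots\prec e_0=e$. For a fixed chain, this is a sum of $m+1$ independent exponential variables of rate 2. It exceeds $t$ with probability at most $\lambda^{m+1}e^{-st}$. The chain lies in $G$ with probability $p^{m+1}$.

At each step of a chain, one of the two endpoints decreases. Given $e_0$, at most $(2n)^{m_1+m_2}/(m_1!\,m_2!)$ chains move the first endpoint $m_1$ times and the second $m_2$ times. Summing over $e_0,m_1,m_2$ gives the tail bound. Taking $s=1$ gives the bound on the mean.

Let $1\le d=o(\log n)$. Taking $s$ close to 2 gives the upper bound on $T/\log n$. By Chebyshev's inequality, $G$ has $n^{1-o(1)}$ isolated edges with probability tending to one. Starting from the empty configuration, they are formed at independent exponential times of rate 2. Their maximum is $(\frac12-o(1))\log n$ in probability. $\square$

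The simulations of [1] converged within $d$ base units. Theorem 1 shows that at fixed $d\ge1$ this cannot persist as $n$ grows.

## 4 Stratification on random acceptance graphs

In this section the quotas are independent copies, independent of $G$, of a variable $B\in\{1,\dots,b\}$ with $\mathbb P(B=b)>0$ and mean $\bar b$. The constants $C<\infty$ and $\kappa>0$ depend only on the law of $B$ and may change from line to line.

Let $D_{c,c'}(i,j)$ be the probability that $j$ is the $c$-th best mate of $i$ and $i$ is the $c'$-th best mate of $j$. Then $D=\sum_{c,c'}D_{c,c'}$ is the probability of being mates. These quantities do not depend on $n\ge\max(i,j)$, so we work with infinitely many peers. The scaled rank of $i$ is $x_i=p(i-1)$.

### 4.1 Fluid model

For $\lambda\ge0$ and $1\le c\le b$, put
$$F_c(\lambda)=\mathbb P(B\ge c)\,\frac{e^{-\lambda}\lambda^{c-1}}{(c-1)!},\qquad F=\sum_cF_c,\qquad H(\lambda)=\int_0^\lambda F.$$
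Thus $F(\lambda)$ is the probability that a Poisson number of offers, of mean $\lambda$, leaves a slot free. We have $F(0)=1$ and
$$F'(\lambda)=-\sum_c\mathbb P(B=c)\frac{e^{-\lambda}\lambda^{c-1}}{(c-1)!}\in[-F(\lambda),0].$$

The *fluid equation* is
$$A(x,y)=\int_0^yF(A(s,x))\,ds,\qquad x,y\ge0.\tag{3}$$
On functions with $0\le A(x,y)\le y$, its right side is a $\frac12$-contraction for the norm $\sup e^{-2(x+y)}|A|$. So (3) has a unique nonnegative solution, and it is continuous.

The function $H$ increases from $0$ to $\bar b$. Set $f=F\circ H^{-1}$ and $f(\bar b)=0$. Then $f'\circ H=F'/F$, which tends to $-1$ at infinity. Hence $f\in C^1[0,\bar b]$, with $-1\le f'\le0$, and $f'<0$ on $(0,\bar b]$. We can therefore write
$$f(u)-f(v)=-\sigma(u,v)(u-v),$$
where $\sigma:[0,\bar b]^2\to[0,1]$ is continuous, and positive when $v>0$.

Define $U:\mathbb R\to(0,\bar b)$, $\varphi$ and $a$ by
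$$z=\int_{\bar b/2}^{U(z)}\frac{du}{f(u)f(\bar b-u)},\qquad\varphi=U',\qquad a=H^{-1}\circ U.\tag{4}$$
The integral diverges at both ends, so $U$ is well defined. Moreover $U(-z)=\bar b-U(z)$, whence
$$a'(z)=F(a(-z)),\qquad\varphi(z)=F(a(z))F(a(-z)).$$
For $z\ge0$ we have $U'\ge\kappa(\bar b-U)$ and $0\le1-a'(z)\le a(-z)$. It follows that
$$U(-z)+a(-z)\le Ce^{-\kappa z}\quad(z\ge0),\qquad a(z)-z\text{ has a finite limit as }z\to+\infty.\tag{5}$$

### 4.2 Main results on the exact $b$-matching model

**Theorem 2 (Uniform fluid limit).** *For i.i.d. quotas bounded by $b$, all $0<p\le1$, all $i\ne j$ and all $c,c'\le b$,*
$$\big|D_{c,c'}(i,j)-p\,F_c(A(x_i,x_j))\,F_{c'}(A(x_j,x_i))\big|\le Cp^2e^{-\kappa p|i-j|}.$$

**Theorem 3 (Shape of a stratum).** *Under the same assumptions, with $z=p(j-i)$,*
$$|D(i,j)-p\varphi(z)|\le Cp\,\big(p+e^{-\kappa p\min(i,j)}\big)\,e^{-\kappa|z|},$$
$$D(i,j)\le Cp\,(1+|z|)^{b-1}e^{-|z|}.$$
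*The function $\varphi$ is even and has integral $\bar b$. As $|z|\to\infty$, the ratio $\varphi(z)/(|z|^{b-1}e^{-|z|})$ tends to a positive constant.*

**Theorem 4 (A single instance).** *Under the same assumptions, let $J$ and $J'$ be finite intervals of labels with $|J|\le1/p$. The number of peers of $J$ whose $c$-th mate lies in $J'$ has variance at most $C/p$.*

Applying Gronwall's lemma to (3) would lose a factor exponential in $d$. We show instead that (3) forgets perturbations. We then use this fact three times: for the boundary at the best peers, for the fluctuations, and for the mean.

### 4.3 Stability of the fluid equation

For a function on $[0,\infty)^2$, write $P^*(x,y)=P(y,x)$. A *profile* is a measurable $P\ge0$ that is nonincreasing in $x$, and nondecreasing and 1-Lipschitz in $y$. Its *defect* is
$$e_P=\partial_yP-F(P^*).$$
Both $A$ and $a(y-x)$ are profiles with zero defect. Put
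$$\theta_0=\tfrac13f(7\bar b/8)\min\{\sigma(u,v):v\ge7\bar b/8\}>0.$$

**Lemma 1.** *Let $Q$ be a profile with zero defect such that $|Q(x,y)-a(y-x)|\le C_0e^{-\kappa_0x}$, where $\kappa_0>0$. Let $0<\theta\le\theta_0$. There are $\gamma\in(0,\theta/2]$ and $C$, depending also on $\theta,C_0,\kappa_0$, with the following property. For any profile $P$ and $t\ge0$, set*
$$\delta=H(P)-H(Q),\qquad\omega(x,y)=e^{\theta|x-y|-\gamma|x+y-2t|},$$
$$\mathcal E_t=\iint\omega|e_P|+\int_0^\infty\omega(x,0)|\delta(x,0)|\,dx.$$
*Then, for all $y\ge0$,*
$$|P-Q|(t,y)\le|P-Q|(t,0)+\int_0^y|e_P(t,s)|\,ds+C\mathcal E_t\,e^{-\theta(t-y)_+/2}.$$

The starting point is the $L^1$ contraction familiar from two-speed relaxation systems [9]. As in Harris' theorem [10], we combine a drift toward the diagonal with a local estimate near it.

**Proof.** Assume $\mathcal E_t<\infty$. Let $u=H(P)$, $v=H(Q)$ and $\psi=e^{-\gamma|x+y-2t|}$, where $\gamma\le1$ will be fixed in Step 4.

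*Step 1: equations for the difference.* We have $\partial_y\delta=\Delta+r$, where $r=F(P)e_P$ satisfies $|r|\le|e_P|$, and
$$\Delta=f(u)f(u^*)-f(v)f(v^*)=-\alpha\delta-\alpha^*\delta^*,\qquad\alpha=\sigma(u,v)\frac{f(u^*)+f(v^*)}2\in[0,1].$$
Let $\varepsilon=1$ where $\delta\ge0$ and $\varepsilon=-1$ elsewhere. Put $\chi=\alpha^*|\delta^*|\mathbf 1\{\varepsilon=\varepsilon^*\}$. Since $\delta$ is Lipschitz in $y$, for every $x$ and almost every $y$,
$$\partial_y|\delta|=\varepsilon\Delta+\varepsilon r,\qquad\varepsilon\Delta=-\alpha|\delta|+\alpha^*|\delta^*|-2\chi.\tag{6}$$
The terms $-\alpha|\delta|$ and $\alpha^*|\delta^*|$ cancel when integrated against a symmetric weight. For $\delta_\pm=(|\delta|\pm\delta)/2$ and $h=\chi+|r|$, we also obtain
$$\partial_y\delta_\pm\ge-\delta_\pm+\alpha^*\delta_\mp^*-h.\tag{7}$$

*Step 2: far from the diagonal.* Choose a $C^1$ function $w$ with $e^{\theta|z|}\le w(z)\le2e^{\theta|z|}$, equal to $2e^{\theta z}$ for $z\ge1$ and to $e^{-\theta z}$ for $z\le-1$. With $z=y-x$, put
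$$\Lambda=w'(z)|\delta|+w(z)\varepsilon\Delta.$$
By the hypothesis on $Q$, there is $L\ge1$ such that $z\ge L$ implies
$$v\ge7\bar b/8,\qquad f(v)\le\theta/6,\qquad v^*\le\bar b/8.$$
In this region we write $\Delta=-\sigma(u,v)f(u^*)\delta-\sigma(u^*,v^*)f(v)\delta^*$. Then
$$e^{-\theta z}(\Lambda+\Lambda^*)=2\theta|\delta|-\theta|\delta^*|+(2\varepsilon+\varepsilon^*)\Delta\le\big(2\theta-\sigma(u,v)f(u^*)\big)|\delta|-\tfrac\theta2|\delta^*|.$$

If $u^*\le7\bar b/8$, the coefficient of $|\delta|$ is at most $-\theta$. Otherwise $u\ge u^*>7\bar b/8$, because $P(x,y)\ge P(x,x)\ge P(y,x)$. Then $|\delta|\le\bar b/8$ and $|\delta^*|\ge3\bar b/4\ge6|\delta|$, so the right side is at most $-\theta|\delta^*|/6$. In both cases,
$$\Lambda+\Lambda^*\le-\tfrac\theta7e^{\theta z}(|\delta|+|\delta^*|)\qquad(z\ge L).\tag{8}$$

*Step 3: near the diagonal.* Let $\Sigma=\{|x-y|\le L\}$. We show that
$$\iint_\Sigma\psi|\delta|\le C_1\Big(\iint\psi\chi+\mathcal E_t\Big),\tag{9}$$
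with $C_1$ independent of $\gamma$ and $t$.

For $t_0\in\{0,L,2L,\dots\}$, let $J_0=[t_0,t_0+2L]$, $J_1=[t_0+2L,t_0+4L]$ and $J=J_0\cup J_1$. The squares $J_0^2$ cover $\Sigma$. If $t_0$ exceeds a constant, $Q$ is bounded above and away from zero on $J^2$, uniformly in $t_0$. Hence $\alpha\ge\alpha_0>0$ there.

For such $t_0$, put $\eta(x)=\int_Jh(x,y)\,dy$ and $\bar\eta=\int_J\eta$. Integrating (7) gives, for $x\in J$ and $y_0\le y$ in $J$,
$$\delta_\pm(x,y)\ge e^{-4L}\Big(\delta_\pm(x,y_0)+\alpha_0\int_{y_0}^y\delta_\mp(s,x)\,ds\Big)-\eta(x).\tag{10}$$
Let $m=\iint_{J_0^2}\delta_-$, and let $\kappa_1,\kappa_2$ denote positive constants. Take the lower sign in (10), average over $y_0\in J_0$ and integrate over $x\in J_0$. This gives
$$\int_{J_0}\delta_-(s,y)\,ds\ge\kappa_1m-\bar\eta\qquad(y\in J_1).$$
The upper sign, with $y_0=t_0$, now gives
$$\delta_+(x,y)\ge\kappa_2m-\bar\eta-\eta(x)\qquad(x,y\in J_1).$$
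Whenever $\kappa_2m-\bar\eta-\eta(x)-\eta(y)$ is positive, both $\delta(x,y)$ and $\delta(y,x)$ are at least this quantity, so they have the same sign. Therefore
$$\chi(x,y)\ge\alpha_0\big(\kappa_2m-\bar\eta-\eta(x)-\eta(y)\big)\quad\text{on }J_1^2.$$
Since $\iint_{J_1^2}\chi\le\bar\eta$, integration yields $m\le C\bar\eta$. The same argument applies with the signs exchanged, so
$$\iint_{J_0^2}|\delta|\le C\iint_{J^2}h.$$

The remaining squares lie in a fixed triangle $\{x+y\le R_0\}$. Integrating (6) over $\{x+y\le R\}$ gives
$$\int_0^R|\delta(x,R-x)|\,dx\le\int_0^R|\delta(x,0)|\,dx+\iint_{x+y\le R}|r|,$$
and we integrate this over $R\le R_0$.

On this triangle and on each $J^2$, the weight $\psi$ varies by a bounded factor. The squares have bounded overlap, and $\psi\le\omega$. Summing proves (9).

*Step 4: combining the estimates.* Let $K>0$. Multiply the first identity of (6) by $\psi\,(K+w(z))$ and integrate by parts in $y$ over $\mathcal T=\{x+y\le R\}$. Drop the nonnegative term on $x+y=R$. Since $|\partial_y\psi|\le\gamma\psi$ and $\psi(K+w)\le(K+2)\omega$, we get
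$$2K\iint_{\mathcal T}\psi\chi\le(K+2)\mathcal E_t+\gamma(K+2)\iint_{\mathcal T}\omega|\delta|+\iint_{\mathcal T}\psi\Lambda.$$
On $\Sigma$ we have $|\Lambda|\le C(|\delta|+|\delta^*|)$. Together with (8), this gives
$$\iint_{\mathcal T}\psi\Lambda\le-\frac\theta7\iint_{\mathcal T}\omega|\delta|+C_2\iint_\Sigma\psi|\delta|,$$
with $C_2$ independent of $K$ and $\gamma$. Choose $K=C_1C_2$ and $\gamma=\theta/(14(K+2))$, and let $R\to\infty$:
$$\frac\theta{14}\iint\omega|\delta|+2K\iint\psi\chi\le(K+2)\mathcal E_t+C_2\iint_\Sigma\psi|\delta|.$$
The right side is finite because $\delta$ is bounded. We may therefore insert (9) and absorb the term in $\chi$. This proves $\iint\omega|\delta|\le C\mathcal E_t$.

*Step 5: pointwise bound.* By Step 1,
$$|\delta(s,t)|\le\int_t^{t+1}(2|\delta|+|\delta^*|+|r|)(s,y)\,dy.$$
The weight $\omega$ is symmetric, and $e^{\theta|s-t|/2}\le C\omega(s,y)$ for $y\in[t,t+1]$. Hence
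$$\int_0^\infty e^{\theta|s-t|/2}|\delta(s,t)|\,ds\le C\mathcal E_t.$$
Finally, $f$ is 1-Lipschitz, so $|\partial_y(P-Q)(t,s)|\le|e_P(t,s)|+|\delta(s,t)|$. Integrating over $s\in[0,y]$ completes the proof. $\square$

As a first application, take $P=A$ and $Q=a(y-x)$. Then $e_P=0$ and $|\delta(x,0)|=U(-x)$. For small $\theta$, (5) gives $\mathcal E_t\le Ce^{-2\gamma t}$. Therefore
$$|A(x,y)-a(y-x)|\le Ce^{-\kappa x},\qquad\text{and in particular}\qquad A(x,y)\ge y-x-C.\tag{11}$$
From now on we may use Lemma 1 with $Q=A$.

### 4.4 Estimates on the exact model

Let $[x]=\lfloor x/p\rfloor+1$. We define two random profiles:
$$X(x,y)=\int_0^yI([s],[x])\,ds,\qquad Y(x,y)=\int_0^yF(X_{[s][x]})\,ds,$$
where
$$X_{ij}=X(x_i,x_j)=p\sum_{k<j}I(k,i).$$
They are nonincreasing in $x$ because $I(k,i)$ is nonincreasing and $X_{ki}$ is nondecreasing in $i$. Note that
$$0\le X(x,y)-X_{[x][y]}\le p\,I([y],[x]).\tag{12}$$

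**Lemma 2.** *For $i\le j$ and $z=p(j-i)$,*
$$\mathbb EI(i,j)\le C(1+z)^{b-1}e^{-z},\qquad\mathbb EX_{ji}\le Ce^{-z/2}.$$
*For $x\le y$ and $P\in\{X,Y\}$, we have $\mathbb Ee^{-P(x,y)/2}\le Ce^{-\kappa(y-x)}$.*

We add the peers in order and follow the free slots, in the spirit of the arc chain of Gladkich and Peled [11].

**Proof.** For $k\le t$, let $\rho_k(t)=b(k)-N(k,t+1)$, and let $R_t=\sum_{k\le t}\rho_k(t)$. Among its neighbors $k\le t$ with $\rho_k(t)>0$, peer $t+1$ takes the best ones, up to its quota. Thus $R_{t+1}-R_t\le b$ always, and $R_{t+1}-R_t\le-1$ if it has at least $b$ such neighbors.

Given the first $t$ peers, the number of these neighbors is binomial with mean at least $pR_t/b$. If $pR_t$ exceeds a suitable constant $K$, it is less than $b$ with probability at most $e^{-b}/10$. Hence
$$\mathbb Ee^{R_{t+1}}\le\tfrac12\mathbb Ee^{R_t}+e^{K/p+b}.$$
So $\mathbb Ee^{R_t}\le2e^{K/p+b}$, and Jensen's inequality gives $\mathbb Ee^{pR_t}\le C$.

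For $\mu\ge1$ and $t\ge i$, put
$$W_t=\mathbf 1\{\rho_i(t)>0\}\,\mu^{\rho_i(t)-1}\exp\Big(p\sum_{k<i}\rho_k(t)\Big).$$
Suppose $W_t>0$. If $t+1$ has a neighbor $k<i$ with a free slot, then $W_{t+1}\le e^{-p}W_t$. Otherwise it takes $i$ with probability $p$, and the conditional mean of $W_{t+1}$ is at most $(1-p+p/\mu)W_t$. Thus $\mathbb EW_{t+1}\le e^{-p(1-1/\mu)}\mathbb EW_t$.

We also have $\mathbb EW_i\le C\mu^{b-1}$, and $I(i,j)\le W_{j-1}$ for $j>i$. Taking $\mu=1+z$ proves the first bound. The second follows by summation.

For the last bound, (2) gives $\mathbb P(I(j,i)=0)\le\mathbb EN(j,i)\le\mathbb EX_{ji}$. Also $1-F(\lambda)\le\lambda$. So for both profiles,
$$\mathbb E[1-\partial_yP(x,s)]\le Ce^{-(s-x)/2}\qquad(s\ge x).$$
If $P(x,y)<(y-x)/4$, the average of $1-\partial_yP(x,\cdot)$ over the second half of $[x,y]$ is at least $\frac12$. By Markov's inequality, this has probability at most $Ce^{-(y-x)/4}$. The last bound follows. $\square$

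A superscript $k$ will indicate a quantity computed after deleting all edges at $k$. Let $\mathcal G_k$ be the $\sigma$-field generated by the other edges and the quotas of the other peers. The next lemma is a version with quotas of the classical alternating path property of greedy matchings (see [12]).

**Lemma 3.** *For all $i,j,k$,*
$$\sum_{l\ne k}|N(l,j)-N^k(l,j)|\le2b,\qquad|X_{ij}-X^k_{ij}|\le(2b+1)p.$$

**Proof.** Run two greedy scans, giving $k$ no slots in the second. The vectors of free slots start at $\ell^1$ distance $b(k)$. Suppose that only one scan keeps an edge. Then one endpoint was full in the other scan, and the difference there decreases by one. At the other endpoint it increases by at most one. So the distance never increases.

For $l<j$, apply this to the pairs within $[1,j-1]$. For $j\le l\le n$, with $n$ arbitrary, apply it to the pairs of $[1,n]$ that meet $[1,j-1]$. This proves the first bound, which implies the second. $\square$

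Let $g$ be the indicator of a set of pairs $(\beta,\nu)$ with $0\le\nu<\beta\le b$. With $\Pi_\lambda$ a Poisson variable of mean $\lambda$, independent of $B$, put
$$\Gamma(\lambda)=\mathbb Eg(B,\Pi_\lambda),\qquad g_{kj}=g(b(k),N(k,j)),\qquad\xi_{kj}=g_{kj}-\Gamma(X_{kj}).$$
Then $g_{kj}\le I(k,j)$ and
$$|\Gamma|+|\Gamma'|+|\Gamma''|\le Ce^{-\lambda/2}.\tag{13}$$
The choice $g=\mathbf 1\{\nu<\beta\}$ gives $\Gamma=F$. The choice $g=\mathbf 1\{\nu=c-1,\ \beta\ge c\}$ gives $\Gamma=F_c$.

**Lemma 4.** *Let $p\le\frac12$.*

1. *Almost surely, $|\mathbb E[\xi_{kj}\mid\mathcal G_k]|\le Cp\,e^{-X_{kj}/2}$.*
2. *If $k\ge j$, then $|\mathbb E\xi_{kj}|\le p\,\mathbb EX_{kj}$.*
3. *For any interval $J$ of at most $1/p$ labels, $\big\|\sum_{k\in J}\xi_{kj}\big\|_8\le Cp^{-1/2}e^{-\kappa p(j-\max J)_+}$.*

The proof of the third part adapts Chatterjee's argument for mean-field equations [13].

**Proof.** *Part 1.* Condition on $\mathcal G_k$ and $b(k)$, and reveal the edges $\{k,l\}$ by increasing $l$. For $l<k$, the value $I(l,k)$ is known from the start. For $l>k$, it is determined by the scan of the pairs meeting $[1,k-1]$. In both cases it is known before $\{k,l\}$ is revealed.

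The pairs with $l<j$, $l\ne k$ and $I(l,k)=1$ therefore supply the first $m'$ trials of an i.i.d. Bernoulli($p$) sequence, which we complete with fresh trials. By (2), $g_{kj}$ is $g$ evaluated at $b(k)$ and the number of successes in these $m'$ trials.

The integer $m=X^k_{kj}/p$ is $\mathcal G_k$-measurable, and $|m'-m|\le2b+1$ by Lemma 3. Replacing $m'$ by $m$ changes $g$ only if the first $(m-2b-1)_+$ trials contain fewer than $b$ successes and one of the next $4b+2$ trials succeeds. This has probability at most $Cpe^{-mp/2}$.

For $\nu<b$ and $\lambda=mp$,
$$\mathbb P(\mathrm{Bin}(m,p)=\nu)=\frac{(1-p)^{m-\nu}}{\nu!}\prod_{l=0}^{\nu-1}(\lambda-lp)=\frac{e^{-\lambda}\lambda^\nu}{\nu!}+O(pe^{-\lambda/2}),$$
because $(1-p)^{m-\nu}=e^{-\lambda}(1+O(p+p\lambda))$. Hence
$$\mathbb E[g_{kj}\mid\mathcal G_k]=\Gamma(X^k_{kj})+O(pe^{-X^k_{kj}/2}).$$
Lemma 3 and (13) allow us to replace $X^k_{kj}$ by $X_{kj}$.

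*Part 2.* If $k\ge j$, then $m'=m=X_{kj}/p$. By Le Cam's inequality, the total variation distance between $\mathrm{Bin}(m,p)$ and $\Pi_{mp}$ is at most $mp^2$.

*Part 3.* Let $S=\sum_{k\in J}\xi_{kj}$ and $S_k=\sum_{l\in J\setminus\{k\}}\xi^k_{lj}$. Then $S_k$ is $\mathcal G_k$-measurable and $|S_k|\le1/p$. By Lemma 3,
$$|S-S_k|\le1+2b+Cp|J|\le C.$$
Using Part 1, we obtain
$$\begin{aligned}\mathbb ES^8&=\sum_{k\in J}\mathbb E\big[\xi_{kj}(S^7-S_k^7)\big]+\sum_{k\in J}\mathbb E\big[\mathbb E[\xi_{kj}\mid\mathcal G_k]\,S_k^7\big]\\&\le C\sum_{k\in J}\mathbb E\big[(I(k,j)+e^{-X_{kj}/2})(1+|S|)^6\big].\end{aligned}$$
Hölder's inequality and Lemma 2 give
$$\|S\|_8^8\le Cp^{-1}e^{-\kappa p(j-\max J)_+}(1+\|S\|_8)^6.$$
Dropping the exponential shows that $\|S\|_8\le Cp^{-1/2}$. Substituting this on the right proves the claim. $\square$

### 4.5 Proof of Theorem 2

If $p>\frac12$, both terms to be compared are $O(e^{-\kappa p|i-j|})$ by Lemma 2, (11) and (13). So we assume $p\le\frac12$. Put $\ell(z)=e^{\kappa z}$ for $z\le0$ and $\ell(z)=1+z$ for $z\ge0$. In the first two parts of the proof, $g=\mathbf 1\{\nu<\beta\}$.

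**Fluctuations.** We have $(X-Y)(x,y)=\int_0^y\xi_{[s][x]}\,ds$. Cut the labels below $[y]$ into consecutive blocks of length $\lfloor1/p\rfloor$, one of them possibly shorter, and treat $[y]$ as a separate block. Summing Lemma 4(3) over the blocks, and using (12) and Lemma 2, we get
$$\|X_{[x][y]}-Y(x,y)\|_8\le C\sqrt p\,\ell(y-x).\tag{14}$$
The defect of $Y$ is $e_Y(x,y)=F(X_{[y][x]})-F(Y(y,x))$. By (13),
$$|e_Y(x,y)|\le C\,|X_{[y][x]}-Y(y,x)|\,\big(e^{-X_{[y][x]}/2}+e^{-Y(y,x)/2}\big).$$
Hölder's inequality, (14) and Lemma 2 give
$$\|e_Y(x,y)\|_4\le C\sqrt p\,\ell(x-y)\,e^{-\kappa(x-y)_+}\le C\sqrt p\,e^{-\kappa|x-y|}.$$

Apply Lemma 1 to each realization of $Y$, with $Q=A$ and a fixed $\theta\le\theta_0$ smaller than this $\kappa$. The boundary terms vanish. Minkowski's inequality gives $\|\mathcal E_t\|_4\le C\sqrt p$ for every $t$, and hence $\|(Y-A)(x,y)\|_4\le C\sqrt p\,e^{-\kappa(x-y)_+}$. With (14), this yields
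$$\|X_{ij}-A(x_i,x_j)\|_4\le C\sqrt p\,\ell(x_j-x_i).\tag{15}$$

**Mean.** We now use the principle that the bias of a mean-field approximation has the order of its variance (see Gast [14]). The function $Z=\mathbb EX$ is a profile. With $k=[y]$ and $j=[x]$, its defect is
$$e_Z(x,y)=\mathbb E\xi_{kj}+\big[\mathbb EF(X_{kj})-F(\mathbb EX_{kj})\big]+\big[F(\mathbb EX_{kj})-F(Z(y,x))\big].$$
Each of the three terms is $O(pe^{-\kappa|x-y|})$, for the following reasons.

- For the first, use Lemma 4(1) if $k<j$ and Lemma 4(2) if $k\ge j$, followed by Lemma 2.
- By Taylor's formula and (13), the second is at most $C\|X_{kj}-\mathbb EX_{kj}\|_4^2\,\|e^{-X_{kj}/2}+e^{-\mathbb EX_{kj}/2}\|_2$ in absolute value. By (15), Lemma 2 and Jensen's inequality, this is at most $Cp\,\ell(x-y)^2e^{-\kappa(x-y)_+}$.
- By (12) and (13), the third is at most $Cp\,\mathbb EI(j,k)\,e^{-\mathbb EX_{kj}/2}$ in absolute value. Lemma 2 bounds $\mathbb EI(j,k)$ if $k\ge j$, and the exponential otherwise.

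Lemma 1, with $P=Z$, $Q=A$ and $\theta$ small enough, now gives
$$|\mathbb EX_{ij}-A(x_i,x_j)|\le Cp\qquad\text{for all }i,j.\tag{16}$$

**Pair probabilities.** By symmetry, assume $i<j$, and put $z=p(j-i)$. Let $g$ and $\tilde g$ be the indicators associated with $F_c$ and $F_{c'}$. Neither $N(i,j)$ nor $N(j,i)$ depends on the edge $\{i,j\}$. So (1) gives
$$D_{c,c'}(i,j)=p\,\mathbb E[g_{ij}\tilde g_{ji}].$$
Write $\approx$ for equality up to $O(pe^{-\kappa z})$. Then
$$\begin{aligned}\mathbb E[g_{ij}\tilde g_{ji}]&\approx\mathbb E[g_{ij}F_{c'}(X_{ji})]\approx\mathbb E[g_{ij}F_{c'}(X^i_{ji})]\\&\approx\mathbb E[F_c(X_{ij})F_{c'}(X^i_{ji})]\approx\mathbb E[F_c(X_{ij})F_{c'}(X_{ji})].\end{aligned}$$
The first step is Lemma 4(1) at peer $j$, since $g_{ij}$ is $\mathcal G_j$-measurable. The third is Lemma 4(1) at peer $i$, since $X^i_{ji}$ is $\mathcal G_i$-measurable. The other two use Lemma 3. Each error is at most $Cp\,\mathbb E[I(i,j)+e^{-X_{ij}/2}]$, which Lemma 2 controls.

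Finally, expand $F_c(\lambda)F_{c'}(\lambda')$ at the point $(A(x_i,x_j),A(x_j,x_i))$. Its derivatives of order at most two are $O(e^{-\lambda/2})$. The linear terms have mean $O(pe^{-z/2})$ by (11) and (16). The remainder has mean $O(p(1+z)^2e^{-\kappa z})$ by the Cauchy–Schwarz inequality, (11), (15) and Lemma 2. This proves the theorem. $\square$

### 4.6 Proof of Theorem 3

Let $x\le y$ and $z=y-x$. By (11), (13) and the mean value theorem,
$$|F(A(x,y))F(A(y,x))-F(a(z))F(a(-z))|\le Ce^{-\kappa x}e^{-z/2}.$$
Summing Theorem 2 over $c$ and $c'$ gives the first inequality. The second follows from Lemma 2, since $D(i,j)\le p\,\mathbb EI(i,j)$ for $i<j$.

The symmetry and the integral of $\varphi$ follow from (4). As $z\to+\infty$, (5) shows that $F(a(-z))\to1$ and that $a(z)-z$ converges. The tail of $\varphi$ then follows from $F(\lambda)\sim\mathbb P(B=b)\lambda^{b-1}e^{-\lambda}/(b-1)!$. $\square$

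### 4.7 Proof of Theorem 4

If $p>\frac12$, then $|J|\le1$ and there is nothing to prove. Otherwise, let $J'=[j_1,j_2)$ and $g=\mathbf 1\{\nu<c\le\beta\}$. The number to be studied is $\sum_{k\in J}(g_{kj_1}-g_{kj_2})$.

By (11), (13), (15) and Lemma 2,
$$\|\Gamma(X_{kj})-\Gamma(A(x_k,x_j))\|_2\le C\sqrt p.$$
Together with Lemma 4(3), this shows that for every $j$, the sum $\sum_{k\in J}g_{kj}$ is within $Cp^{-1/2}$ of a constant in $L^2$. $\square$

### 4.8 Observations

**The order $p^2$ is attained.** For every quota law, $D_{1,1}(1,j)=p(1-p)^{j-2}$. Take $p=1/(j-1)$. Since $A(0,1)=1$ and $A(1,0)=0$, the fluid value is $p/e$. The error is $p^2/(2e)+O(p^3)$.

**Fixed degree.** Let $p=d/n$ with $d$ fixed, and let $i/n\to\alpha$. By Theorem 2, the rank of the $c$-th mate of $i$, divided by $n$, has the limit density
$$\beta\mapsto d\,F_c(A(d\alpha,d\beta))\,F(A(d\beta,d\alpha)).$$
This proves the conjecture of [1] for every mate, in the exact model. For a constant quota, the functions $\mathbb P(\Pi_{A(d\alpha,d\beta)}<c)$ solve system (21) of [2]. Its $b$ equations thus reduce to the single equation (3).

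**One mate.** For $b=1$ we have $A(x,y)=\log(e^x+e^y-1)-x$, which gives back the density of [2]. In this case $\varphi$ is the logistic density.

**Strata.** The numerical curves of [1] suggest that, for central peers, the mate distribution is symmetric, shifts with the rank, and is not Gaussian. Theorem 3 proves these three properties for $D(i,\cdot)$ in the limit $p\to0$, $pi\to\infty$, $p(n-i)\to\infty$, with no relation required between these rates.

## 5 Application to BitTorrent

Following [1], suppose that peer $j$ uploads at a fixed rate $w_j\in[0,W]$ on each Tit-for-Tat slot. The default client corresponds to $B=3$. In that case the profile (4) is built from
$$F(\lambda)=e^{-\lambda}\Big(1+\lambda+\frac{\lambda^2}2\Big),\qquad H(\lambda)=3-e^{-\lambda}\Big(3+2\lambda+\frac{\lambda^2}2\Big).$$

Summing the first inequality of Theorem 3 over $j$, we find that the expected download rate of peer $i$ is
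$$\sum_{j\le n,\ j\ne i}D(i,j)\,w_j=p\sum_{j\le n}\varphi(p(j-i))\,w_j+O\big(W(p+e^{-\kappa pi})\big).$$
Outside the top ranks, download is thus upload smoothed by a fixed even kernel, over a fraction of order $1/d$ of the swarm. No regularity of the bandwidth distribution is needed, so the formula covers the density peaks discussed in [1]. For the top ranks, Theorem 2 gives the expected download with error $O(Wp)$.

Taking $w_j=1$ and $i=n$ shows that the worst peer has $\bar b/2+O(p+e^{-\kappa d})$ mates on average. Here the Riemann sum has error $O(p)$ because $\varphi=f(U)f(\bar b-U)$ has bounded variation. This extends to bounded i.i.d. quotas the remark of [1] that the worst peer is matched half of the time.

## 6 Conclusion

For bounded i.i.d. quotas on Erdős–Rényi graphs, the fluid description of stratification needs no independence assumption. Summed over all possible mates of a peer, its error is $O(p)$, whatever the size of the system and the rank of the peer. This uniformity comes from the stability of the fluid equation, which keeps errors made at good ranks from accumulating further down the ranking.

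Some questions remain open. Our constants depend on the quota law and have not been evaluated, so the theorems give no numerical guarantee for a particular swarm. For fixed quotas, we have not proved a lower bound of order $d$ on the convergence time. Churn is not treated.
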